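# A Short Convergence Proof for a Trust Region Proximal Gradient Method in Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence theorem for Ansary's trust region proximal gradient method for convex composite multi-objective problems. If an accumulation point is not critical, then a single point improves on every iterate, in every objective, by a fixed margin. Testing the model in the direction of that point shows that all small trust region steps are accepted and that the objective values fall without bound. The proof needs no multipliers, subgradients, criticality measure or Cauchy decrease estimate, and it needs no uniform lower bound on the model matrices. A separate short argument shows that convexity of the smooth terms and boundedness of the level set can also be dropped.

**Keywords:** multi-objective optimization · nonsmooth optimization · proximal gradient method · trust region method · critical point

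## 1 Introduction

A multi-objective optimization problem asks for a compromise among objectives that usually have no common minimizer. Scalarization methods (see [11]) fix this compromise in advance through weights or similar parameters. Descent methods, such as that of Fliege and Svaiter [7], look instead for steps that improve all objectives at once. For objectives with a smooth part and a convex nonsmooth part, Tanabe et al. [16] introduced a proximal gradient method. Newton and quasi-Newton versions appear in [2] and [14].

Trust region methods (see [6]) control the step through a radius rather than a line search. They are studied for smooth multi-objective problems in [5, 8, 18] and for composite single objective problems in [3, 4]. The usual convergence proof introduces a criticality measure, bounds the model decrease in terms of it, shows that its lower limit is zero, and then upgrades the lower limit to a limit. Manns [9, Section 2] gives an account of this scheme.

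Ansary [1] proposed a trust region proximal gradient method for convex composite multi-objective problems. The main result, [1, Theorem 3], states that the method either stops at a critical point or has only critical accumulation points, provided that the model matrices and the initial level set are bounded. Its proof uses the KKT system of the subproblem, a descent estimate derived from that system, an auxiliary value function, a Cauchy-type bound, a lemma on the inner loop, and a passage to the limit in multipliers and subgradients. We know of no other proof of this theorem.

Here the theorem is derived from one first order error bound, applied twice. The key observation is that a point which strictly improves on one accumulation point improves on the whole sequence by a fixed margin. All estimates are then uniform in the iteration index, so the inner and outer loops are settled together and there is no lower limit to upgrade.

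The ingredients have precedents. The deduction of a fixed decrease from the acceptance of small radii is classical [6, Chapter 6]. Testing a model on the segment towards a better point is a device of Nesterov and Polyak [13] and Nesterov [12]. The closest trust region analysis is that of Sirotenko [15], who bounds the model decrease by the function gap for one smooth convex objective with exact, Hölder continuous Hessians. The margin $\min_j\{F_j(x)-F_j(y)\}$ underlies the merit function used by Tanabe et al. [17]. Our contribution is to combine these ideas into a direct proof of Ansary's theorem. No result of the cited papers is assumed.

The rest of the paper is arranged as follows. Section 2 fixes the notation. Section 3 recalls the method, and Section 3.1 states the algorithm. Convergence is proved in Section 4. The method itself is unchanged, so we refer to [1, Section 5] for numerical examples.

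## 2 Preliminaries

Write $\Lambda_m=\{1,\dots,m\}$. The problem is
$$
(MOP):\qquad \min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j .
$$
As in [1], each $f_j:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and each $g_j:\mathbb R^n\to\mathbb R$ is convex and continuous. The norm is Euclidean, and the relations $\le$ and $<$ between vectors are meant in every component.

The directional derivatives $F_j'(x;d)=\nabla f_j(x)^Td+g_j'(x;d)$ exist and are finite. A point $x$ is *critical* for $(MOP)$ if
$$
\max_{j\in\Lambda_m}F_j'(x;d)\ge0\qquad\text{for all } d\in\mathbb R^n .
$$
If $x$ is not critical, then some $d$ has $F_j'(x;d)<0$ for every $j$. A short step along $d$ then gives a point $y$ with $F(y)<F(x)$.

We also use the fact that a convex function $h$ with $h(0)=0$ satisfies
$$
h(\alpha d)\le\alpha h(d)\qquad\text{for } 0\le\alpha\le1. \tag{1}
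$$

## 3 The trust region proximal gradient method for $(MOP)$

Let $x^k$ be the current iterate, and let $B_j^k$, $j\in\Lambda_m$, be symmetric positive definite matrices. The actual and predicted changes caused by a step $d$ are
$$
A_k(d)=\max_{j\in\Lambda_m}\big\{F_j(x^k+d)-F_j(x^k)\big\},
$$
$$
Q_k(d)=\max_{j\in\Lambda_m}\Big\{\nabla f_j(x^k)^Td+\tfrac12d^TB_j^kd+g_j(x^k+d)-g_j(x^k)\Big\}.
$$
Both functions vanish at $0$. The function $A_k$ is convex, and $Q_k$ is continuous and strictly convex. Hence, for $\Delta>0$, the subproblem
$$
P(x^k,\Delta):\qquad \min_{\|d\|\le\Delta}Q_k(d)
$$
has a unique solution $d_k(\Delta)$. Its optimal value $t_k(\Delta)$ is nonpositive and nonincreasing in $\Delta$. By uniqueness, $t_k(\Delta)=0$ exactly when $d_k(\Delta)=0$.

**Lemma 1.** *Let $\Delta>0$. Then $d_k(\Delta)=0$ if and only if $x^k$ is critical.*

**Proof.** For every $d$, the quotient $Q_k(\alpha d)/\alpha$ tends to $\max_jF_j'(x^k;d)$ as $\alpha\downarrow0$. If $d_k(\Delta)=0$, the quotient is nonnegative for small $\alpha$, so $x^k$ is critical. Conversely, the quotient is at most $Q_k(d)$ by (1). So if $x^k$ is critical, then $Q_k\ge0$ and $d_k(\Delta)=0$. ∎

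### 3.1 Algorithm

**Algorithm 1** (Ansary [1]).

- **Step 1.** Fix $x^0$, matrices $B_j^0$, radii $\Delta_{\rm init},\Delta_{\min}>0$, and constants $0<\sigma_0<\sigma_2<1$ and $0<\sigma_3<1<\sigma_1$. Put $k=0$ and $\Delta=\Delta_{\rm init}$.
- **Step 2.** Compute $d=d_k(\Delta)$ and $t=t_k(\Delta)$.
- **Step 3.** If $d=0$, stop.
- **Step 4.** Put $\rho=A_k(d)/t$.
  - If $\rho<\sigma_0$, *reject*: replace $\Delta$ by $\sigma_3\Delta$ and return to Step 2.
  - Otherwise *accept*: put $x^{k+1}=x^k+d$ and $\Delta_k=\Delta$. If also $\rho\ge\sigma_2$, replace $\Delta$ by $\max\{\sigma_1\Delta,\Delta_{\min}\}$.
- **Step 5.** Choose symmetric positive definite matrices $B_j^{k+1}$, increase $k$ by one, and return to Step 2.

Since $t<0$ in Step 4, a step is accepted exactly when $A_k(d)\le\sigma_0t$. In particular,
$$
F_j(x^{k+1})-F_j(x^k)\le\sigma_0\,t_k(\Delta_k)<0\qquad\text{for all } j\in\Lambda_m. \tag{2}
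$$

**Note 1.** In [1], Step 5 is a modified BFGS update. The proofs below allow any positive definite choice. Step 3 is written in [1] with a tolerance, $\|d\|<\epsilon$, but the convergence theorem there concerns the exact test $d=0$, as its proof makes explicit. A run that never stops under a positive tolerance is also a run of Algorithm 1, so it is covered as well.

## 4 Convergence analysis of Algorithm 1

The assumption on the matrices is the one made in [1, Theorem 3]: there is $b>0$ such that
$$
d^TB_j^kd\le b\|d\|^2\qquad\text{for all } j,\ k \text{ and } d. \tag{3}
$$

**Lemma 2.** *If (3) holds, then for all $k$ and $d$,*
$$
|A_k(d)-Q_k(d)|\le\Big(\max_{j\in\Lambda_m,\ 0\le s\le1}\|\nabla f_j(x^k+sd)-\nabla f_j(x^k)\|+\frac b2\|d\|\Big)\|d\|.
$$

**Proof.** The $j$-th entries of the two maxima differ by $f_j(x^k+d)-f_j(x^k)-\nabla f_j(x^k)^Td-\frac12d^TB_j^kd$. By the mean value theorem and (3), each of these differences obeys the stated bound. Hence so does the difference of the maxima. ∎

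We now prove [1, Theorem 3], together with the finiteness of the inner loop.

**Theorem 1.** *Suppose that (3) holds and that $L=\{x:F(x)\le F(x^0)\}$ is bounded. Then Algorithm 1 either stops at a critical point of $(MOP)$ or generates an infinite sequence all of whose accumulation points are critical.*

**Proof.** Let $x^*$ be any accumulation point of $\{x^k\}$, or its last term if there are only finitely many iterates. It suffices to show that $x^*$ is critical. This also excludes an endless run of rejections, because by Lemma 1 the algorithm stops at once at a critical iterate. By (2) and continuity,
$$
F(x^*)\le F(x^k)\le F(x^0)\qquad\text{for all } k. \tag{4}
$$

Suppose that $x^*$ is not critical, and take $y$ with $F(y)<F(x^*)$. By (4), the iterates lie in the bounded set $L$, and $y$ improves on all of them by a fixed margin. So there are $R,c>0$ with
$$
\|y-x^k\|\le R\quad\text{and}\quad A_k(y-x^k)\le-2cR\qquad\text{for all } k.
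$$
The gradients $\nabla f_j$ are uniformly continuous on bounded sets. Lemma 2 therefore gives $\delta$ with $0<\delta\le\min\{R,\Delta_{\rm init}\}$ such that
$$
|A_k(d)-Q_k(d)|\le(1-\sigma_0)c\|d\|\qquad\text{for all } k \text{ and all } \|d\|\le\delta. \tag{5}
$$

Let $0<\Delta\le\delta$ and $u=\frac{\Delta}{R}(y-x^k)$. Then $\|u\|\le\Delta$, and $A_k(u)\le-2c\Delta$ by (1). Applying (5) first to $u$ and then to $d_k(\Delta)$ gives
$$
t_k(\Delta)\le Q_k(u)\le A_k(u)+c\Delta\le-c\Delta, \tag{6}
$$
$$
A_k(d_k(\Delta))\le t_k(\Delta)+(1-\sigma_0)c\Delta\le\sigma_0t_k(\Delta). \tag{7}
$$

By (7), no radius $\Delta\le\delta$ is rejected. The radius starts at $\Delta_{\rm init}\ge\delta$ and decreases only on rejection, by the factor $\sigma_3$. So it never falls below $\sigma_3\delta$, and each iteration has finitely many rejections. By (6), every trial has
$$
t\le t_k(\sigma_3\delta)\le-c\sigma_3\delta<0,
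$$
so the algorithm never stops. The sequence is thus infinite, and (2) gives $F_1(x^{k+1})\le F_1(x^k)-\sigma_0\sigma_3c\delta$ for every $k$. This contradicts (4). ∎

**Note 2.** The argument in [1] relies on three properties that are not among the stated hypotheses of its theorem:

1. It passes from $t^k\to0$ to $d^k\to0$ through a uniform bound $d^TB_j^kd\ge\sigma\|d\|^2$ with $\sigma>0$.
2. It uses a positive lower bound on the radii without deriving one.
3. Its inner loop lemma takes the error of the quadratic model to be $o(\|d\|^2)$, which generally fails for quasi-Newton matrices.

None of these is assumed above. The lower bound on the radii is derived, and only under the supposition that $x^*$ is not critical.

The nonconvex case is left for future work in [1]. A local version of (6) and (7) settles it, as the next theorem shows. The use of $\Delta_{\min}$ follows an idea found in Martínez and Santos [10], where every iteration starts from a radius bounded away from zero. Algorithm 1 guarantees such a start only after a step with $\rho\ge\sigma_2$, so we look at two consecutive iterations.

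**Theorem 2.** *Suppose that (3) holds. The conclusion of Theorem 1 remains true if the $f_j$ are merely continuously differentiable and $L$ is not assumed to be bounded. In this case accumulation points need not exist.*

**Proof.** The function $Q_k$ is still strictly convex, and Lemmas 1 and 2 did not use convexity of $f_j$. Choose $x^*$ as before, so that (4) holds, and suppose that it is not critical. Take a unit vector $v$ and $c>0$ with $F_j'(x^*;v)<-c$ for all $j$. Fix $\tau>0$ so small that
$$
\nabla f_j(x)^Tv+\frac{b\tau}{2}+\frac{g_j(x+\tau v)-g_j(x)}{\tau}<-c\qquad\text{for all } j\in\Lambda_m \tag{8}
$$
holds at $x=x^*$. By continuity and Lemma 2, there is $\delta$ with $0<\delta\le\min\{\tau,\Delta_{\min}\}$ such that every iterate with $\|x^k-x^*\|\le2\delta$ satisfies (8) and
$$
|A_k(d)-Q_k(d)|\le(1-\sigma_2)c\|d\|\qquad\text{for }\|d\|\le\delta .
$$
For such an iterate and $0<\Delta\le\delta$, we obtain from (1), (3) and (8), and then as in (7),
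$$
t_k(\Delta)\le Q_k(\Delta v)\le\frac{\Delta}{\tau}Q_k(\tau v)\le-c\Delta,
\qquad
A_k(d_k(\Delta))\le\sigma_2t_k(\Delta). \tag{9}
$$
So the algorithm does not stop at such an iterate, and any trial there with radius at most $\delta$ is accepted with $\rho\ge\sigma_2$. In particular $x^*$ is not a last iterate. Hence $\|x^k-x^*\|\le\delta$ for infinitely many $k$.

Take any such $k$. If $\Delta_k\ge\delta$, put $i=k$. Otherwise put $i=k+1$. In this second case $\|x^i-x^*\|\le2\delta$, and by (9) iteration $i$ starts with a radius of at least $\Delta_{\min}\ge\delta$ and rejects no radius $\Delta\le\delta$. In both cases $\Delta_i\ge\sigma_3\delta$, so (2) and (9) give
$$
F_1(x^{i+1})\le F_1(x^i)-\sigma_0\sigma_3c\delta .
$$
This holds for infinitely many $i$, and $F_1(x^k)$ is decreasing. Thus $F_1(x^k)\to-\infty$, which contradicts (4). ∎

## 5 Conclusion

The convergence theorem of [1] has been proved under its stated hypotheses, using only convexity, the mean value theorem and uniform continuity. A single comparison point takes the place of the optimality system, the auxiliary value function and the separate analysis of the inner loop. A local form of the argument covers nonconvex smooth terms and unbounded level sets. Both proofs use the upper bound (3). As in [1], this bound is a hypothesis, and we do not claim that the modified BFGS update guarantees it.
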